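# Rewrapping ReLU Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU graph convolutional network (GCN) unwraps into finitely many local linear models. We ask which collections of linear models arise in this way on a connected, non-bipartite, undirected graph with $k$ nodes. First, we show that weight sharing forces linear identities on the local models at certain *twisted* inputs, which form a finite union of proper subspaces. Second, we prove that on every compact polyhedral domain without twisted inputs, GCNs compute exactly the continuous piecewise linear maps that respect colour refinement. Depth $O(k^4)$ suffices for all of them. Finally, we show that one twisted input in the interior of the domain makes this equivalence fail at every depth and width.

**Keywords:** ReLU Networks, Graph Convolutional Networks, Local Linear Models, Colour Refinement

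## 1 Introduction

Linear pieces describe a single network. To describe an architecture, we must also know which systems of pieces it can produce. Villani and McBurney (2023) showed that a ReLU GCN is affine on each activation region, and computed the local model. We strengthen their theorem to a necessary and sufficient condition, and identify the obstruction that limits its range. The difficulty is that a GCN applies the graph operator in every layer, so a node cannot keep its own state. If biases are shared, the network cannot address individual nodes either.

**Related Work.** Unwrapping is due to Sudjianto et al. (2020). For feedforward networks the converse is known. Arora et al. (2018) represent every continuous piecewise linear (CPWL) function, and Brunck et al. (2026) do so with two hidden layers. Pham and Garg (2024) relate ReLU message passing to CPWL maps and feedforward networks. On a given graph, however, colour refinement restricts what can be computed (Xu et al., 2019; Morris et al., 2019; Geerts et al., 2021). Azizian and Lelarge (2021) and Geerts and Reutter (2022) characterise the maps that message passing can *approximate*.

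Exact computation on real features behaves differently. Amir et al. (2023) show that a sum of piecewise linear features is never injective on real multisets, and Sverdlov et al. (2024) obtain a piecewise linear network matching colour refinement through an aggregation based on sorting. Our characterisation is exact and uses the ordinary GCN layer. Our negative result develops the mean-preserving perturbation of Amir et al.

**Roadmap.** Section 2 recalls the unwrapping of a GCN and derives new identities for its local models. Section 3 states the main theorem, and Section 4 applies it to standard architectures. All proofs are in the Appendices.

## 2 Unwrapping Graph Convolutional Networks

This section describes two constraints on the local models of a GCN. The first is colour refinement. The second relates the slopes of one local model in different directions.

### 2.1 Preliminaries

Fix a set $V$ of $k$ nodes and a nonnegative matrix $A\in\mathbb R^{k\times k}$. Throughout, we assume that:

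- $A$ is self-adjoint for an inner product $\langle f,g\rangle=\sum_v\mu_vf_vg_v$ with all $\mu_v>0$;
- the graph of the nonzero entries of $A$ is connected and not bipartite.

This covers sum aggregation, mean aggregation and the operator of Kipf and Welling (2017) on any connected undirected graph with self-loops. All entries of $A^t$ are positive for $t\ge 2k$. Let $\rho$ be the Perron eigenvalue and $\varphi>0$ its unit eigenvector. The map
$$\Pi X=\lim_{t\to\infty}\rho^{-t}A^tX$$
replaces each column $x$ of $X$ by $\langle\varphi,x\rangle\varphi$.

**Definition 1 (Graph Convolutional Network).** Fix a labelling $\ell$ of the nodes. A GCN of depth $L$ is a map $\mathcal N:\mathbb R^{k\times n}\to\mathbb R^{k\times m}$ given by
$$\chi^{(0)}=X,\qquad \chi^{(l)}=\sigma\big(A\chi^{(l-1)}W^{(l)}+b^{(l)}\big),\qquad \mathcal N(X)=\chi^{(L)}W^{(L+1)}.$$
Here $\sigma$ is the ReLU, the widths are arbitrary, and nodes with equal labels have equal rows in each $b^{(l)}$.

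Distinct labels give the bias matrices of Villani and McBurney, and a single label gives the usual shared bias. The linear readout allows outputs of either sign.

The **activation pattern** consists of the $0/1$ matrices $\mathbf P^{(l)}$ marking the positive entries of $\chi^{(l)}$. The inputs with a given pattern form a convex polyhedral **activation region**. We write $\odot$ for the entrywise product, and a vector acts on a matrix column by column.

**Theorem 1 (Local Linear Model of a GCN; Villani and McBurney, 2023).** *On each activation region, $\mathcal N$ is affine. In matrix notation, its linear part is $w(\xi)=\xi_LW^{(L+1)}$, where*
$$\xi_0=\xi,\qquad \xi_l=\mathbf P^{(l)}\odot\big(A\xi_{l-1}W^{(l)}\big).$$

A **domain** is a finite union of compact convex polytopes. A map on a domain is CPWL if the domain is a finite union of polytopes on which the map is affine.

### 2.2 Colours and Twists

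Information crosses exactly one edge per layer, so we keep track of parity. The **double cover** has two sheets, with nodes $(v,0)$ and $(v,1)$, and $A$ carries vectors from each sheet to the other. It is connected. Sheet indices are read modulo 2.

**Definition 2 (Colours).** For an input $X$, put $c_0(v,0)=(0,\ell(v))$ and $c_0(v,1)=(1,\ell(v),(AX)_v)$. With $\delta$ denoting a point mass, put
$$c_{i+1}(v,\varepsilon)=\Big(c_i(v,\varepsilon),\ \sum_uA_{vu}\,\delta_{c_i(u,1-\varepsilon)}\Big).$$
The colour $c_X(v,\varepsilon)$ is the whole sequence. A map $F$ **respects colours of parity $\varepsilon$** if $c_X(v,\varepsilon)=c_{X'}(v',\varepsilon)$ implies $F(X)_v=F(X')_{v'}$.

Consider a partition of the double cover that separates sheets and labels. Let $U_\varepsilon\subseteq\mathbb R^V$ consist of the vectors that are constant on its classes in sheet $\varepsilon$. A matrix lies in $U_\varepsilon$ if its columns do. The partition is **equitable** if $AU_\varepsilon\subseteq U_{\varepsilon+1}$ for both $\varepsilon$.

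We use two standard facts about colour refinement. The colour classes of $X$ form the coarsest equitable partition $\pi_X$ with $AX\in U_1$. By connectivity, two inputs that share one colour have the same set of colours.

**Definition 3 (Twist).** A twist of an equitable partition consists of a real $\lambda\ne0$ and vectors $y_0\perp U_0$, $y_1\perp U_1$, not both zero, such that
$$A(y_\varepsilon\odot u)=\lambda\,y_{\varepsilon+1}\odot Au\qquad\text{for all }u\in U_\varepsilon,\ \varepsilon\in\{0,1\}.\tag{1}$$
An input $X$ is **twisted** if $\pi_X$ has a twist.

**Lemma 1 (Properties of Colours and Twists).**

1. *Every equitable partition has $\varphi\in U_0\cap U_1$, and the colour of $(v,\varepsilon)$ determines $\varphi_v$.*
2. *The preactivations and activations of layer $l$ respect colours of parity $l$. The map $\Pi$ respects colours of both parities.*
3. *A twist does not vanish identically on any class.*
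4. *The twisted inputs form a finite union of proper linear subspaces. In particular, there are none unless $0$ is twisted.*

**Theorem 2 (Twist Equations).** *Let $(y_0,y_1,\lambda)$ be a twist of an equitable partition, and suppose that $AX\in U_1$ and $\xi\in U_0$. If the closure of an activation region of a GCN of depth $L$ contains $X$ and $X+\xi$, then its local model satisfies*
$$w(y_0\odot\xi)=\lambda^L\,y_L\odot w(\xi).$$

Thus the slope in a direction that breaks the partition is dictated by the slope in a direction that preserves it, whatever the weights.

## 3 Rewrapping Piecewise Linear Maps

We now pass from local models back to networks. Our main theorem says that, away from twisted inputs, continuity and colours are the only constraints.

**Theorem 3 (Exact Characterisation of GCNs).** *There is an absolute constant $c$ such that the following hold for every domain $K\subset\mathbb R^{k\times n}$.*

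*(a) Suppose that $K$ contains no twisted input, and let $L\ge ck^4$. A map $F:K\to\mathbb R^{k\times m}$ is the restriction of a GCN of depth $L$ if and only if it is CPWL and respects colours of parity $L$.*

*(b) Suppose that the interior of $K$ contains a twisted input. For every GCN $\mathcal N$, of any depth and width, there are $X,X'\in K$ and a node $v$ with*
$$\mathcal N(X)_v=\mathcal N(X')_v\qquad\text{and}\qquad(\Pi X)_v\ne(\Pi X')_v.$$
*In particular, no GCN computes $\Pi$ on $K$, although $\Pi$ is linear and respects colours.*

The depth in (a) is independent of $F$, $K$, $n$, $m$ and the entries of $A$. The proof first shows that, without twists, a GCN can average exactly over the graph. Repeated averaging then gives all nodes a finite list containing every feature value. Finally, the entries of this list serve as input-dependent ReLU thresholds, which separate colours and interpolate $F$.

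Boundedness of $K$ is needed whenever $\operatorname{rank}A\ge2$. If $\mathcal N=\Pi$ everywhere, then the bias-free network $\lim_{s\to\infty}\mathcal N(sX)/s$ also equals $\Pi$. On inputs whose only nonzero column is $x>0$, that network returns fixed multiples of $A^Lx$, which forces $\operatorname{rank}A=1$.

We give no bound on the width, and we do not claim that the exponent 4 is optimal. On a path with self-loops, computing $\Pi$ on a box needs depth at least $k-1$. For domains that meet the twisted inputs, a full description of the computable maps remains open.

## 4 Standard Architectures

For the bias matrices of Villani and McBurney, the converse to Theorem 1 has a simple form.

**Corollary 1 (Node-wise Biases).** *If all labels are distinct, GCNs compute exactly the CPWL functions of $AX$ on every domain.*

With shared biases, the answer on a box is decided by the single partition $\pi_0$ of the zero input. Call $(A,\ell)$ **complete** if every CPWL map on $[-1,1]^{k\times n}$ that respects colours of some parity is a GCN.

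**Corollary 2 (Dichotomy).** *The pair $(A,\ell)$ is complete if and only if $\pi_0$ has no twist. In particular:*

1. *It is complete if the block of $A$ between some two classes of $\pi_0$ on opposite sheets has rank one. This holds if one node has a unique label or a unique row sum.*
2. *It is not complete if the bias is shared, $A$ has constant row sums, and $\operatorname{rank}A\ge2$.*

For example, take the four-node path with self-loops and a shared bias. The Kipf–Welling operator is complete, since its block on the two middle nodes has all entries $1/3$. Mean aggregation on the same graph is not complete.

**Corollary 3 (Exactness off a Small Set).** *Let $L\ge ck^4$, and let $F$ be a CPWL map on any domain that respects colours of parity $L$. For every $\eta>0$, some GCN of depth $L$ equals $F$ outside a set of volume less than $\eta$.*

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R. and Dym, N. (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.

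Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Azizian, W. and Lelarge, M. (2021). Expressive power of invariant and equivariant graph neural networks. *ICLR*.

Balan, R., Haghani, N. and Singh, M. (2022). Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.

Brunck, F., Hertrich, C., Ruess, K., Stade, J. and Yehudayoff, A. (2026). Two ReLU layers is all you need. arXiv:2610.28587.

Geerts, F., Mazowiecki, F. and Pérez, G. A. (2021). Let's agree to degree: comparing graph convolutional networks in the message-passing framework. *ICML*.

Geerts, F. and Reutter, J. L. (2022). Expressiveness and approximation properties of graph neural networks. *ICLR*.

Kipf, T. N. and Welling, M. (2017). Semi-supervised classification with graph convolutional networks. *ICLR*.

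McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

Morris, C. et al. (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*.

Pérez-García, D., Verstraete, F., Wolf, M. M. and Cirac, J. I. (2007). Matrix product state representations. *Quantum Inf. Comput.* 7.

Pham, T. A. and Garg, V. (2024). What do graph neural networks learn? Insights from tropical geometry. *NeurIPS*.

Sanz, M., Pérez-García, D., Wolf, M. M. and Cirac, J. I. (2010). A quantum version of Wielandt's inequality. *IEEE Trans. Inf. Theory* 56.

Sudjianto, A., Knauth, W., Singh, R., Yang, Z. and Zhang, A. (2020). Unwrapping the black box of deep ReLU networks. arXiv:2011.04041.

Sverdlov, Y., Davidson, Y., Dym, N. and Amir, T. (2024). FSW-GNN: a bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118.

Villani, M. J. and McBurney, P. (2023). Unwrapping all ReLU networks. arXiv:2305.09424.

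Xu, K., Hu, W., Leskovec, J. and Jegelka, S. (2019). How powerful are graph neural networks? *ICLR*.

## Appendix A: Proof of the Properties of Colours and Twists

1. The vector $\varphi$ is a positive multiple of $\lim\rho^{-t}A^t\mathbf 1$. Each $A^t\mathbf 1$ lies in $U_0\cap U_1$, and its entry at $v$ is determined by either colour of $v$.

2. The claim for layer $l$ follows by induction from Definition 2. In particular, $X\mapsto A^tX$ respects colours of parity $t$. Let $t\to\infty$ through either parity.

3. Take $u=\mathbf 1_D$ in (1). If the twist vanishes on the class $D$, it vanishes on every adjacent class, and hence everywhere.

4. A twist of a partition is also a twist of every coarser equitable partition. So the twisted inputs are the union of the subspaces $\{X:AX\in U_1\}$ over the equitable partitions that have a twist. If one of these is the whole space, then $\operatorname{range}A\subseteq U_1$. Taking $u=\varphi$ in (1) gives $y_1\odot\varphi\in U_1$, so $y_1\in U_1$ and $y_1=0$. This contradicts part 3. ∎

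## Appendix B: Proof of the Twist Equations and the Obstruction

*Proof of Theorem 2.* Both $AX$ and $A(X+\xi)$ lie in $U_1$, so $\chi^{(l)}\in U_l$ at both inputs. The affine formulas of the region hold on its closure. Therefore
$$\xi_l=\chi^{(l)}(X+\xi)-\chi^{(l)}(X)\in U_l.$$
Equation (1) now gives
$$\mathbf P^{(l)}\odot\big(A(y_{l-1}\odot\xi_{l-1})W^{(l)}\big)=\lambda\,y_l\odot\xi_l.$$
By induction, the recursion of Theorem 1 started at $y_0\odot\xi$ produces $\lambda^ly_l\odot\xi_l$. Multiply by $W^{(L+1)}$. ∎

*Proof of Theorem 3(b).* Let $X_0$ be a twisted interior point, with twist $(y_0,y_1,\lambda)$. Let $\xi$ have first column $\varphi$ and all other columns zero. Then $\Pi\xi=\xi$. Also $\Pi(y_0\odot\xi)=0$, because $\varphi\odot\varphi\in U_0$.

In the plane $X_0+s\xi+t\,y_0\odot\xi$, the activation regions are bounded by finitely many lines. Choose an interior point $X_1$ of $K$ on the line $t=0$ that lies on none of the other lines. A small half-disc around $X_1$, with $t\ge0$, lies in the closure of one region. Theorem 2 applies to this region.

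By Lemma 1, there is a node $v$ with $a=\lambda^L(y_L)_v\neq0$. For small $t>0$, put
$$X=X_1+t\,y_0\odot\xi,\qquad X'=X_1+ta\,\xi.$$
Both outputs at $v$ equal $\mathcal N(X_1)_v+ta\,w(\xi)_v$. However, $\Pi X'-\Pi X=ta\,\xi$ is nonzero at $v$. ∎

## Appendix C: Statement and Proof of Colour Recovery

Appendices C to F prove Theorem 3(a). Fix a domain $K$ without twisted inputs. All constants in $O(\cdot)$ are absolute.

**Normalisation.** Put
$$\bar A=\rho^{-1}\operatorname{diag}(\varphi)^{-1}A\operatorname{diag}(\varphi),\qquad \nu_v=\mu_v\varphi_v^2,\qquad \operatorname{av}(f)=\sum_v\nu_vf_v.$$
The matrix $\bar A$ is stochastic, is self-adjoint for the probability vector $\nu$, and preserves $\operatorname{av}$. From now on, inner products use $\nu$. Since $\varphi$ is constant on classes, an equitable partition remains equitable, with the same twists, when $(A,\mu)$ is replaced by $(\bar A,\nu)$. Both $A$ and $\bar A$ are injective on their ranges.

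**Signals.** Let $\mathcal Z_t$ be the set of maps $K\to\mathbb R^V$ of the form $z/\varphi$, where $z$ is a preactivation column in layer $t$ of some GCN. It is a vector space, since networks can be run side by side. Let $\mathcal S_t$ be the span of $\sigma(\mathcal Z_t)$. We call its members *signals*. Then
$$\mathcal Z_t\subseteq\mathcal S_t,\qquad \bar A\mathcal S_t\subseteq\mathcal Z_{t+1}.$$
A map $F$ is a GCN of depth $L$ on $K$ exactly when the columns of $F/\varphi$ lie in $\mathcal S_L$.

The space $\mathcal Z_t$ contains the columns of $A^tX/\varphi$. It also contains the *label signals* $b/\varphi$, where $b$ is the indicator of a label. A bias inserted at layer $t-j$ gives $A^j\mathbf 1/\varphi\in\mathcal Z_t$ for $j<t$. As $\varphi$ lies in the span of $\mathbf 1,\dots,A^{k-1}\mathbf 1$, we have $\mathbf 1\in\mathcal Z_t$ for $t\ge k$. We consider only such $t$. Hence $\psi(z)\in\mathcal S_t$ for every $z\in\mathcal Z_t$ and every CPWL $\psi:\mathbb R\to\mathbb R$.

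**Gates.** Let $z,g\in\mathcal Z_t$ and $\kappa>0$. At any input where $|g_v|<\kappa|z_v|$ for all $v$,
$$\sigma(\kappa z+g)-\sigma(\kappa z)=g\odot\mathbf 1_{\{z>0\}}.\tag{2}$$
The left side belongs to $\mathcal S_t$.

**Scalars.** Let $\mathcal C_t$ be the space of functions $\theta:K\to\mathbb R$ with $\theta\mathbf 1\in\mathcal Z_t$. Since $\bar A\mathbf 1=\mathbf 1$, these spaces increase with $t$, and $\sigma(\mathcal C_t)\subseteq\mathcal C_{t+1}$.

Every CPWL function $\mathbb R^d\to\mathbb R$ with finitely many pieces is a feedforward ReLU network (Arora et al., 2018), and two hidden layers suffice (Brunck et al., 2026). Therefore
$$\text{every CPWL function of finitely many members of }\mathcal C_t\text{ lies in }\mathcal C_{t+2}.\tag{3}$$

For two inputs $X,X'$, we view a signal as a function on two copies of $V$, with the operators acting on each copy separately.

**Lemma 2 (Colour Recovery).** *Fix $X,X'\in K$ and an even $t_0$. For $t\ge t_0$, let $\Phi_t\subseteq\mathcal Z_t$ contain the label signals, and let $\mathcal U_t$ be the algebra of functions on $V\sqcup V$ that are constant on the joint level sets of $\Phi_t$. Suppose that $\Phi_{t_0}$ contains the columns of the map $Y\mapsto A^{t_0}Y/\varphi$, and that $\bar A\,\mathcal U_t\subseteq\mathcal U_{t+1}$ for all $t$. Then, for all $t\ge t_0+O(k^4)$, the family $\Phi_t$ separates any two nodes whose colours of parity $t$ differ.*

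*Proof.* Each $\mathcal U_t$ contains $\varphi$, $1/\varphi$ and the label indicators. Hence $A\,\mathcal U_t\subseteq\mathcal U_{t+1}$.

For $f\in\mathcal U_t$, let $Z(f)=\operatorname{span}\{A^jf:j\ge1\text{ odd}\}$. We claim that
$$Z(f)\subseteq\mathcal U_{t+j}\qquad\text{for all odd }j\ge4k^3.\tag{4}$$
For two nodes $u,v$ and odd $j$, the difference $(A^jf)_u-(A^jf)_v$ has the form $\sum_ia_i\beta_i^j$, with at most $k$ distinct bases $\beta_i>0$. By Descartes' rule, it vanishes identically or has fewer than $k$ zeros. There are fewer than $2k^2$ pairs of nodes. So for some odd $j\le4k^3$, the vector $A^jf$ separates every pair that $Z(f)$ separates. This gives $Z(f)\subseteq\mathcal U_{t+j}$. Since $A$ is injective on its range, $A^2Z(f)=Z(f)$, and (4) follows.

If $x$ is a column of $(X,X')$, then $Z(A^{t_0}x)=Z(x)$ contains $Ax$. So after $O(k^3)$ layers, every $\mathcal U_t$ contains the indicators of the $c_0$-classes of sheet $t$.

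The $c_{i+1}$-classes of a sheet are determined by its $c_i$-classes and by the vectors $A\mathbf 1_C$, where $C$ ranges over the $c_i$-classes of the other sheet. By (4), each round of refinement therefore costs $O(k^3)$ further layers. The two double covers have $4k$ nodes, so refinement stabilises within $4k$ rounds. ∎

Apply the lemma with $\Phi_t=\mathcal Z_t$. A generic $z\in\mathcal Z_t$ has the same level sets on $V\sqcup V$ as the whole family. Each member of $\mathcal U_t$ is then the restriction of some $\psi(z)\in\mathcal S_t$, so the hypothesis holds. We obtain $t_1=O(k^4)$ such that
$$\text{for }t\ge t_1\text{ and }X,X'\in K,\text{ some }z\in\mathcal Z_t\text{ separates all their distinct colours of parity }t.\tag{5}$$

## Appendix D: Statement and Proof of Exact Averaging

Take an equitable partition. For classes $C,D$ on opposite sheets, let $Q_{CD}$ be the value of $\bar A\mathbf 1_D$ on $C$. We call $Q$ the *quotient*. It determines the masses $\nu(C)$, because $\nu(C)Q_{CD}=\nu(D)Q_{DC}$ and each sheet has mass one.

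If $Q_{CD}>0$, let $B_{CD}:\mathbb R^D\to\mathbb R^C$ be the corresponding block of $\bar A$ divided by $Q_{CD}$. Give $\mathbb R^C$ the inner product with weights $\nu_v/\nu(C)$. Then
$$B_{CD}\mathbf 1=\mathbf 1,\qquad B_{CD}^*=B_{DC}.$$
A twist is exactly a nonzero family of mean-zero vectors $y_C\in\mathbb R^C$ such that $B_{CD}y_D=\lambda y_C$ for all adjacent classes, with $\lambda\ne0$.

For a walk $\alpha$ through adjacent classes, let $B_\alpha$ be the product of these maps along $\alpha$, extended by zero to the other classes. An *expression of length $r$* is a formal linear combination of the $B_\alpha$ with $|\alpha|=r$. It can be evaluated on any partition with quotient $Q$.

The next lemma is related to block injectivity of matrix product states (Pérez-García et al., 2007). Its dimension count is of the kind used by Sanz et al. (2010).

**Lemma 3 (Averaging by Expressions).** *Fix a quotient $Q$ and a sheet. There are expressions $R$ and $H_C$, for the classes $C$ of that sheet, of length $O(k)$, such that every twist-free partition $\pi$ with quotient $Q$ has the following properties.*

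1. *If $\bar AH_Ch=0$ for all $C$, then $Rh=\operatorname{av}(h)\mathbf 1$.*
2. *There is an expression $T_\pi$ of length $k^2(12k+2)$ such that $H_CT_\pi=0$ on $\pi$ for all $C$. It preserves $\operatorname{av}$ on every partition with quotient $Q$.*

*Proof.* Fix $C$ and an adjacent class $C'$. The operator $M=M_C=B_{CC'}B_{C'C}$ is positive semidefinite and fixes $\mathbf 1$. Put $E=\operatorname{range}M\cap\mathbf 1^\perp$, so that
$$\mathbb R^C=\mathbb R\mathbf 1\oplus E\oplus\ker M.$$
For each closed walk $\gamma$ at $C$ with $|\gamma|\le4k$, put $\Delta_\gamma=B_\gamma-M^{|\gamma|/2}$. Define
$$H=H_C=\sum_\gamma\sum_{b=1}^kM^b\Delta_\gamma^*\,M^{6k+1-2b-|\gamma|}\,\Delta_\gamma M^b,\qquad G=M^{6k+1}.$$
Both are expressions of length $12k+2$. The operator $H$ is positive semidefinite and annihilates $\mathbf 1$ and $\ker M$, so it preserves $E$.

*We claim that $H$ is invertible on $E$.* Otherwise some nonzero $e\in E$ satisfies $M\Delta_\gamma M^be=0$ for all $\gamma$ and all $1\le b\le k$. By Cayley–Hamilton, the space of such $e$ is $M$-invariant. We may therefore take $Me=\lambda^2e$ with $\lambda>0$ and $\|e\|=1$. Then $\langle e,\Delta_\gamma e\rangle=0$, that is, $\langle e,B_\gamma e\rangle=\lambda^{|\gamma|}$.

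For walks $\alpha,\beta$ from $C$ to a class $D$, each of length at most $2k$, it follows that
$$\langle B_\alpha e,B_\beta e\rangle=\lambda^{|\alpha|+|\beta|}.$$
The vectors $\lambda^{-|\alpha|}B_\alpha e$ are thus unit vectors with pairwise inner product one. They all equal one mean-zero vector $y_D$. Every class is within distance $2k-1$ of $C$, so extending a shortest walk gives $B_{D'D}y_D=\lambda y_{D'}$ for all adjacent classes. This is a twist, a contradiction.

For part 1, choose a walk $\alpha(C,D)$ of length $2k$ from $C$ to $D$ for each pair of classes of the sheet. Put
$$R=\sum_{C,D}\nu(C)\,B_{\alpha(C,D)}M_C.$$
If $\bar AH_Ch=0$, then $M_CH_Ch=0$. Both operators are invertible on $E$, so $h|_C$ has no component in $E$. Hence $M_Ch$ is constant on $C$, equal to the mean of $h$ there. Summing gives $Rh=\operatorname{av}(h)\mathbf 1$.

For part 2, let $J_r\subseteq\operatorname{End}(E)$ be spanned by the products of $r$ factors from $\{G,H\}$ that contain an $H$. We have
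$$J_{r+1}\supseteq H(J_r+\mathbb RG^r).$$
So if $G^r\notin J_r$, then $\dim J_{r+1}>\dim J_r$. Thus $G^r\in J_r$ for some $r\le k^2$, and multiplying by $G$ gives this for $r=k^2$.

Subtract the corresponding combination of products from $G^{k^2}$, and call the result $T_C$. It fixes $\mathbf 1$ and vanishes on $E\oplus\ker M$, so $H_CT_C=0$. On any partition with quotient $Q$, the operator $G$ preserves the mean on $C$, and $H$ has mean-zero range. Hence $T_C$ preserves that mean. Take $T_\pi=\sum_CT_C$. ∎

**Lemma 4 (Exact Averaging).** *There is $\tau=O(k^3)$ such that $\operatorname{av}(f)\in\mathcal C_{t+\tau}$ for all $t\ge t_2:=t_1+2k$ and all $f\in\mathcal S_t$.*

*Proof.* Fix $X_0\in K$, and consider all inputs in $K$ that have the same set of colours as $X_0$. They give at most $(2k)^{2k}$ colourings $\pi$ of the double cover. These colourings are twist-free and have the same quotient.

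*Step 1: masks.* For each of the $O(k^3)$ layers $l>t$ used below, choose by (5) a signal $z_l\in\mathcal Z_l$ that takes distinct values on the colours of $X_0$ of parity $l$. Let $\eta>0$ be less than a quarter of every gap between these values.

Let $O_\pi\subseteq K$ consist of the inputs at which every entry $(z_l)_v$ differs by less than $\eta$ from the value of the colour $\pi(v,l)$. The union $O=\bigcup_\pi O_\pi$ is open in $K$. It contains every input of $K$ that shares a colour with $X_0$.

Use (2) with thresholds midway between the values of $z_l$. For any $g\in\mathcal Z_l$ and any colour $C$ of parity $l$, this gives a member of $\mathcal S_l$ that equals $g\odot\mathbf 1_C$ on each $O_\pi$. Alternating these masks with $\bar A$, we can apply any expression of length $r$ to $\bar Af$. The result lies in $\mathcal S_{t+1+r}$, and on $O_\pi$ it agrees with the expression evaluated on $\pi$.

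*Step 2: averaging on $O$.* With Lemma 3 applied to sheet $t+1$, form the signals
$$g_\pi=\bar A^aRT_\pi\bar Af-\kappa\,\bar A^b\sum_C\big|\bar AH_CT_\pi\bar Af\big|.$$
Here $a,b=O(k)$ are chosen so that $b\ge2k$ and both terms lie in the same layer.

For each of the finitely many colourings, the linear map $h\mapsto Rh-\operatorname{av}(h)\mathbf 1$ vanishes on the common kernel of the maps $\bar AH_C$. It is therefore bounded by a multiple of $\sum_C\|\bar AH_Ch\|_1$. Moreover, $T_\pi$ preserves $\operatorname{av}$ on every colouring, and $\bar A^b$ has positive entries. So for large $\kappa$,
$$g_\pi\le\operatorname{av}(f)\mathbf 1\text{ on }O,\qquad\text{with equality on }O_\pi.$$

If $g,g'$ are two such lower bounds, then $\max(\bar Ag,\bar Ag')$ is another, one layer later. It is exact at every input where either of them is exact. After $O(k\log k)$ layers of merging in pairs, we obtain a signal $\mathfrak m(f)$ equal to $\operatorname{av}(f)\mathbf 1$ on $O$. The set $O$ does not depend on $f$.

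*Step 3: cutting off.* Adding a constant, we may assume $f\ge0$. An input $X\in K\setminus O$ shares no colour with $X_0$. Take a separating $z\in\mathcal Z_{t-2k}$ from (5), and let $\psi$ be the distance to the set of entries of $z(X_0)$. Then $\psi(z)$ is a nonnegative signal that vanishes at $X_0$ and not at $X$.

By compactness, a finite sum of such signals is nonzero throughout $K\setminus O$. Apply $\bar A^{2k}$ and rescale. This gives $p_0\in\mathcal Z_t$ with $p_0(X_0)=0$ and with all entries at least 3 off $O$. Put $p=\sigma(p_0-\mathbf 1)$ and $p'=\sigma(p_0-2\cdot\mathbf 1)$, and define
$$g=\sigma\big(\bar A\,\mathfrak m(f-\kappa_1p)-\kappa_2\bar A^{j}p'\big),$$
where $j$ aligns the layers. Choose $\kappa_1$ with $\kappa_1\min_v\nu_v\ge\max_K\operatorname{av}(f)$. Then choose $\kappa_2>0$ so large that $g=0$ off $O$. On $O$ there are two cases.

- If $p'(X)\ne0$, then $\operatorname{av}(p)\ge\min_v\nu_v$, so $g=0$.
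- If $p'(X)=0$, then $g=\sigma(\operatorname{av}(f)-\kappa_1\operatorname{av}(p))\mathbf 1$.

Thus $g=\theta\mathbf 1$ on all of $K$, where $0\le\theta\le\operatorname{av}(f)$, and $\theta=\operatorname{av}(f)$ near $X_0$. The construction gives $\theta\in\mathcal C_{t+O(k^3)}$. By compactness, $\operatorname{av}(f)$ is the maximum of finitely many such scalars. Apply (3). ∎

## Appendix E: Statement and Proof of Threshold Lists

**Lemma 5 (Threshold Lists).** *There is an even $t_3=O(k^4)$ with the following property. Every signal $g$, from any layer, has a finite set $\Theta_g\subset\mathcal C_{t_3}$ such that, for every $X\in K$, each entry of $g(X)$ equals $\theta(X)$ for some $\theta\in\Theta_g$.*

*Proof.* We first prove a claim by induction on $d$. Let $h\in\mathcal Z_t$ with $t\ge t_2$, and let $N\subseteq\operatorname{range}\bar A$ be a subspace of dimension $d$. Then some finite subset of $\mathcal C_{t+d(2\tau+1)}$ lists the entries of $h(X)$ whenever $h(X)\in N$.

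For $d=0$, take $\{0\}$. For $d>0$, Lemma 4 gives $s=\operatorname{av}|h|\in\mathcal C_{t+\tau}$. Fix $q$ in the compact set $S=\{q\in N:\operatorname{av}|q|=1\}$. For $i=1,2$, put $q_i=\bar A^{i\tau}q\ne0$, and choose a threshold strictly between each two consecutive distinct entries of $q_i$.

Take a neighbourhood of $q$ in $S$ whose images under $\bar A^{i\tau}$ stay on the same sides of these thresholds as $q_i$, with a fixed positive margin. Call $X$ *good* if $s(X)>0$ and $h(X)/s(X)$ lies in this neighbourhood.

Apply (2) in layer $t+\tau$, with $g=\bar A^\tau h$ and $z=\bar A^\tau h-\beta s\mathbf 1$ for each threshold $\beta$ of $q_1$. At good inputs, $|g_v|/s$ is bounded above and $|z_v|/s$ is bounded away from zero, so one $\kappa$ works. A linear combination of these gates and $g$ equals $q_1\odot\bar A^\tau h$ at good inputs. Lemma 4 then gives $a\in\mathcal C_{t+2\tau}$ with
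$$a=\langle q_1,\bar A^\tau h\rangle/\|q_1\|^2\qquad\text{at good inputs.}$$

At good inputs $|a|/s$ is bounded too. Apply (2) in layer $t+2\tau$, with $g=a\mathbf 1$ and $z=\bar A^{2\tau}h-\beta s\mathbf 1$ for each threshold $\beta$ of $q_2$. This gives $f\in\mathcal S_{t+2\tau}$ equal to $aq_2$ at good inputs. Put
$$h'=\bar A(\bar A^{2\tau}h-f)\in\mathcal Z_{t+2\tau+1}.$$
At good inputs, $h'=\bar A^{2\tau+1}(h-aq)$ lies in the subspace
$$N'=\bar A^{2\tau+1}\{x\in N:\langle q_1,\bar A^\tau x\rangle=0\},$$
which has dimension $d-1$. By induction, the entries of $h'$ have a finite list there.

Since $\bar A$ is injective on its range, each entry of $h$ at a good input is a fixed linear combination of $a$ and the entries of $h'$. Substituting members of the list in all possible ways gives a finite list for $h$. Finally, cover $S$ by finitely many of the neighbourhoods, unite their lists, and add $0$. This proves the claim.

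Apply the claim to the columns of $A^{t_2}X/\varphi$, with $N=\operatorname{range}\bar A$. Their entries have lists in $\mathcal C_{t_3}$ for an even $t_3\le t_2+k(2\tau+1)+1$. They determine $AX$ linearly, and every signal is a CPWL function of $AX$. So each entry of a signal always equals one of finitely many affine functions of the listed entries. Substitute in all possible ways once more. ∎

## Appendix F: Proof of the Exact Characterisation

We need a standard fact about piecewise linear maps.

**Lemma 6 (Factorisation).** *Let $h:\Omega\to\mathbb R^d$ and $f:\Omega\to\mathbb R$ be CPWL on a finite union of polytopes. If $f$ is constant on the fibres of $h$, then $f=\psi\circ h$ for some CPWL, and hence Lipschitz, function $\psi:\mathbb R^d\to\mathbb R$.*

*Proof.* Cover $\Omega$ by polytopes on which both maps are affine. The induced function on $h(\Omega)$ is affine on the image of each. Triangulate a cube containing $h(\Omega)$ in its interior so that these images are unions of simplices. Give the vertices outside $h(\Omega)$ the value zero, interpolate linearly, and extend by zero outside the cube. ∎

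*Proof of Theorem 3(a).* Necessity follows from Theorem 1 and Lemma 1. We prove sufficiency.

As in sorting embeddings (Balan et al., 2022), we use finitely many projections. For each $d$, there are a finite set of *directions* in $\mathbb R^d$ and a number $\eta>0$ such that, for any $2k$ points, some direction $\omega$ satisfies
$$|\omega\cdot(p-p')|\ge\eta\|p-p'\|\qquad\text{for all pairs }p,p'\text{ of these points}.\tag{6}$$
Indeed, any finite tuple of unit vectors has a direction orthogonal to none of them, and the tuples of a fixed length form a compact set.

*Step 1: one finite family separates all colours.* Let $\Phi_{t_3}$ consist of the label signals and the columns of $A^{t_3}X/\varphi$. Given a finite tuple $\Phi_t$ in $\mathcal Z_t$, let $\Phi_{t+1}$ consist of the label signals together with
$$\theta\mathbf 1\quad\text{and}\quad\bar A\sigma(g-\theta\mathbf 1),\qquad\text{for all }g=\omega\cdot\Phi_t\text{ and }\theta\in\Theta_g.$$

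Suppose that $\Phi_{t+1}(X)_v=\Phi_{t+1}(X')_{v'}$, where $X=X'$ is allowed. For each $g$, the probability measures
$$\sum_u\bar A_{vu}\delta_{g(X)_u}\qquad\text{and}\qquad\sum_u\bar A_{v'u}\delta_{g(X')_u}$$
are supported in the same finite set of thresholds. They give the same integral to every $\sigma(\cdot-\theta)$. These functions and the constants span all functions on that set, so the measures are equal.

By (6), some $g$ has the same level sets on $V\sqcup V$ as $\Phi_t$. Hence the hypothesis of Lemma 2 holds for every pair of inputs. So there is $t_4=O(k^4)$ such that, for all $t\ge t_4$, the row $\Phi_t(X)_v$ determines the colour $c_X(v,t)$.

*Step 2: every invariant scalar is available.* For $g=\omega\cdot\Phi_{t_4}$ and $\theta\in\Theta_g$, consider the scalars $\theta$ and $\operatorname{av}\sigma(g-\theta\mathbf 1)$. They lie in $\mathcal C_{t_4+\tau}$.

If they all agree at $X$ and $X'$, the argument of Step 1 shows that each $g$ has the same $\nu$-distribution at both inputs. By (6), $\Phi_{t_4}(X)$ and $\Phi_{t_4}(X')$ then have a common row. So the two inputs have the same set of colours.

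Fix any $L\ge t_4+\tau+2$, a bound that is $O(k^4)$. By Lemma 6 and (3), the space $\mathcal C_L$ contains every CPWL function on $K$ that depends only on the set of colours.

*Step 3: interpolation in the last layer.* Let $f:K\to\mathbb R^V$ be CPWL and respect colours of parity $L$. For $g\in\mathcal Z_L$ and $\kappa>0$, consider the envelope of McShane (1934):
$$\mathcal E_g^\kappa f(X)_v=\min_u\big(f(X)_u+\kappa\,|g(X)_v-g(X)_u|\big).$$
We show that $\mathcal E_g^\kappa f\in\mathcal S_L$. Sort the values of $\Theta_g$ at each input, obtaining $\theta_1\le\dots\le\theta_r$. Put
$$e_i=\min_u\big(f_u+\kappa|\theta_i-g_u|\big),\qquad m_i=\frac{\theta_i+\theta_{i+1}}2+\frac{e_{i+1}-e_i}{2\kappa}.$$
The functions $\theta_i,e_i,m_i$ are CPWL and depend only on the set of colours. By Step 2 they lie in $\mathcal C_L$. Also $\theta_i\le m_i\le\theta_{i+1}$, since $|e_{i+1}-e_i|\le\kappa(\theta_{i+1}-\theta_i)$. The signal
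$$e_1\mathbf 1+\sum_{i<r}\kappa\big[\sigma(g-\theta_i\mathbf 1)-2\sigma(g-m_i\mathbf 1)+\sigma(g-\theta_{i+1}\mathbf 1)\big]$$
lies in $\mathcal S_L$. Its $i$th summand is $0$ where $g_v\le\theta_i$, and is $e_{i+1}-e_i$ where $g_v\ge\theta_{i+1}$. Every $g_v$ equals some $\theta_j$, and there the signal equals $e_j$. It is therefore $\mathcal E_g^\kappa f$.

*Step 4: removing the remainder.* Let $f_0$ be a column of $F/\varphi$. By Lemma 1, it respects colours of parity $L$. List the signals $\omega\cdot\Phi_L$ as $g_1,\dots,g_J$, and define
$$f_j=f_{j-1}-\mathcal E_{g_j}^{\kappa_j}f_{j-1}.$$
Inductively, $f_{j-1}$ is CPWL and respects colours. By Step 1 and Lemma 6, applied on $K\times V$, the entry $f_{j-1}(X)_v$ is a Lipschitz function of $\Phi_L(X)_v$. Choose $\kappa_j$ larger than its Lipschitz constant divided by $\eta$.

Fix $X\in K$, and take $j$ whose direction satisfies (6) for the rows of $\Phi_L(X)$. The entries of $f_{j-1}(X)$ are then a $\kappa_j$-Lipschitz function of the entries of $g_j(X)$. So $f_{j-1}(X)$ equals its envelope, and $f_j(X)=0$. The envelope of the zero vector is zero, so $f_J(X)=0$.

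Thus $f_0$ is a sum of $J$ members of $\mathcal S_L$. This holds for every column, so $F$ is a GCN of depth $L$. ∎

## Appendix G: Proof of the Corollaries

*Corollary 1.* With distinct labels, every class is a single node, so there is no twist. By connectivity, the colour of $(v,\varepsilon)$ determines $v$ and $AX$, and is determined by them. Apply Theorem 3(a) and Lemma 6. ∎

*Corollary 2.* The dichotomy follows from Lemma 1(4) and the two parts of Theorem 3.

For part 1, a block $B_{CD}$ of rank one annihilates all mean-zero vectors, because $B_{CD}\mathbf 1=\mathbf 1$ and $B_{CD}^*\mathbf 1=\mathbf 1$. A twist would then vanish on $C$, contrary to Lemma 1(3). A node with a unique label or row sum forms a class by itself, and every nonzero block at that class has rank one.

For part 2, the classes of $\pi_0$ are the two sheets. Choose an eigenvector $e\perp\mathbf 1$ of $A$ with eigenvalue $\alpha\ne0$. Then $y_0=y_1=e$ and $\lambda=\alpha/\rho$ form a twist. ∎

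*Corollary 3.* By Lemma 1(4), the twisted inputs lie in finitely many hyperplanes. Remove thin open slabs around them from the domain, and apply Theorem 3(a) to what remains. ∎
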